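\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{center}
{\Large \textbf{Uniqueness of the Zero of the Gradient of the Log-Likelihood in Inverse Problems}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The noise precision in a Bayesian inverse problem is often estimated by driving the gradient of the log-likelihood to zero. We ask when this gradient has only one zero. We treat the standard elliptic problem with $K$ uniformly distributed unknowns and $M$ observations, in any space dimension and with no identifiability assumption. There are three answers, according to the origin of the data. For all data whose residual is bounded away from zero, the threshold is $M\sim\frac12K^2\log^2K$. For an arbitrary signal in Gaussian noise of a generic level, the condition is $M/K\to\infty$. Both are sharp already in one space dimension, the first with its constant. If the unknown is drawn from the prior, then $M\to\infty$ suffices whatever $K$ is, and the zero is an efficient estimator.
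\end{abstract}

\section{Introduction}

In a Bayesian inverse problem one observes $y=\cG(u)+\text{noise}$, where $y\in\bbR^M$, the unknown $u\in\bbR^K$ has a prior $\mu$, and evaluating $\cG$ requires the solution of a partial differential equation (PDE). The precision $\theta$ of the Gaussian noise is seldom known. It can be estimated by integrating out $u$ and maximizing
$$
\ell_y(\theta)=\frac M2\log\theta+\log\int \exp\Big(-\frac\theta2\|\cG(u)-y\|^2\Big)\mu(du).
$$
Jasra, Law and Lu \cite{jll} construct unbiased estimators of $\ell_y'(\theta)$ and use them in a stochastic gradient algorithm for an elliptic PDE. Estimators of finite expected cost followed in \cite{heng}. Unbiased estimators of the maximizer itself are given in \cite{chada}, where its uniqueness is an assumption.

However accurate the gradient is, such an algorithm can only be expected to find a zero of $\ell_y'$. In this article we ask how many observations are needed for there to be just one. Two things stand in the way of an answer:
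\begin{itemize}
\item the first term of $\ell_y$ is concave, but the second is convex;
\item $\cG$ is nonlinear and need not be injective, so the posterior can have many modes, whose weights change abruptly with $\theta$.
\end{itemize}
For the elliptic problem of \cite{jll}, and for each of its Galerkin discretizations, we prove the following.
\begin{enumerate}
\item \emph{Arbitrary data.} If $K\le(1-\epsilon)\sqrt{8M}/\log M$, the zero is unique for all $y$ whose residual is bounded below. This is false with $1+\epsilon$ in place of $1-\epsilon$.
\item \emph{An arbitrary signal in Gaussian noise.} Averaged over the noise level, the probability of several zeros is $\cO(\frac KM\log\frac{eM}K+M^{-1/12})$. The first term is attained when $K\ge M^{3/4}$.
\item \emph{A signal drawn from the prior.} At each noise level, the probability of several zeros is $\cO(e^{-cM^{1/3}})$, uniformly in $K$.
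\end{enumerate}
The second statement is the most delicate, and it allows the model to be misspecified.

The closest results that we know of concern Gaussian models. Likelihoods for variance components can have several local maxima \cite{henn}, and their complex critical points are counted in \cite{gross}. For linear covariance models, \cite{zwiernik} shows that the likelihood is, with high probability, concave on a region containing the truth and the maximizer. Consistency of hyperparameter estimates in linear inverse problems is studied in \cite{dunlop}. For general regression priors, \cite{dejonge} proves a Bernstein--von Mises theorem for the noise level at a fixed truth, essentially when the regression function is recovered faster than $M^{-1/4}$. A theorem of that kind does not exclude other stationary points. We are not aware of an earlier uniqueness threshold for a nonlinear forward map.

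Several of our tools are borrowed. Checking the curvature at every stationary point is a classical route to uniqueness \cite{makelainen}. Summable expansions of parametric elliptic PDEs come from \cite{cohen}. Controlling a variance by convexity and averaging over a parameter is familiar from spin glasses \cite{ghirlanda}, as is exchanging the truth with a posterior sample, the Nishimori identity \cite{zdeborova}. Our counterexamples are first-order phase transitions; see \cite{bandeira} for a related competition between misfit and prior volume.

Section \ref{sec:problem} describes the problem and Section \ref{sec:method} reduces it to a bound on a posterior variance. The three theorems are in Section \ref{sec:theory}. Section \ref{sec:app} treats linear forward maps and stochastic gradient algorithms. The longer proofs are in Appendix \ref{app:proofs}.

\section{Problem Setting}\label{sec:problem}

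\subsection{Generic Problem}

Let $\sX=[-1,1]^K$, let $\mu$ be the uniform probability on $\sX$ and let $\cG:\sX\to\bbR^M$ be continuous. We write $\mu(\varphi)$ for an integral, $\|\cdot\|$ for the Euclidean norm and $|A|$ for the Lebesgue measure of $A\subset\bbR$. For $y\in\bbR^M$ and $\theta>0$, the misfit and the posterior are
$$
\Phi_y(u)=\tfrac12\|\cG(u)-y\|^2,\qquad \eta_\theta(du)\propto e^{-\theta\Phi_y(u)}\mu(du).
$$
Differentiation gives
\begin{equation}\label{eq:deriv}
\ell_y'(\theta)=\frac M{2\theta}-\eta_\theta(\Phi_y),\qquad
\ell_y''(\theta)=-\frac M{2\theta^2}+\Var_{\eta_\theta}(\Phi_y).
\end{equation}
The \emph{residual} of $y$ is $r(y)=M^{-1/2}\min_u\|\cG(u)-y\|$. We call $y$ \emph{regular} if $r(y)>0$, the function $\ell_y'$ has exactly one zero $\hat\theta$ in $(0,\infty)$, and $\ell_y''(\hat\theta)<0$.

\subsection{Example of Problem}\label{sec:example}

Let $D\subset\bbR^d$ be bounded and open, and give $V=H_0^1(D)$ the norm $\|\nabla\cdot\|_{L^2}$. Let $f,g_1,\dots,g_M\in V^*$. As in \cite{jll}, $p(\cdot\,;u)\in V$ is the weak solution of
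$$
-\nabla\cdot(\hat u\nabla p)=f,\qquad \hat u=\bar u+\sum_{k=1}^Ku_k\sigma_k\phi_k,
$$
and $\cG(u)=(g_m(p(\cdot\,;u)))_{m\le M}$. Here $\bar u\in L^\infty(D)$, $\sigma_k\ge0$, and for some $u_*>0$
\begin{equation}\label{eq:ell}
\|\phi_k\|_\infty\le1,\qquad \bar u\ge\bar\sigma+u_*,\qquad \bar\sigma:=\sum_{k=1}^K\sigma_k .
\end{equation}
A Galerkin discretization replaces $V$ by a closed subspace.

\subsubsection{Particular setup}\label{sec:setup}

The following family supplies our counterexamples. Take $D=(-1,1)$, $f\equiv1$, $\phi_k\equiv1$ and $\sigma_k=1/K$. Fix a continuous even function $\bar u$ with values in $[3,5]$ which, for $j=3,4,5$, equals $j$ on an interval $[a_j,b_j]\subset(0,1)$ of positive length. Then \eqref{eq:ell} holds with $\bar\sigma=u_*=1$, and $\hat u=\bar u+w$ with $w=K^{-1}\sum_ku_k$. By symmetry $\hat u(x)p'(x)=-x$, so
$$
p(a_j;u)-p(b_j;u)=\frac{b_j^2-a_j^2}{2(j+w)} .
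$$
For $0\le\beta\le1/240$ put
$$
\Gamma(w)=\beta+\frac{w^2(1-w-120\beta)}{Q(w)},\qquad Q(w)=(3+w)(4+w)(5+w).
$$
By partial fractions there is a combination $g$ of six point values, with coefficients bounded uniformly in $\beta$, such that $g(p)=\Gamma(w)+1-\beta$. Let every $g_m$ equal $g$. Translating $\cG$ and $y$ by the same vector leaves $\ell_y$ unchanged, so we may compute with $\cG(u)=\Gamma(w)\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\intercal$.

One has $0\le\Gamma\le1$ and, for absolute constants $c,C>0$,
\begin{equation}\label{eq:wells}
0\le\Gamma-\beta\le Cw^2\ \text{ on }[-1,\tfrac12],\qquad
c(1-w)\le\Gamma\le C(1-w)\ \text{ on }[\tfrac12,1].
\end{equation}
For the second pair of bounds, write $\Gamma=w^2(1-w)/Q+\beta(1-120w^2/Q)$ and note that $w^2/Q$ increases to $1/120$ on $[0,1]$.

\section{Methodology for Counting Zeros}\label{sec:method}

\subsection{A Variance Criterion}

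\begin{lem}\label{lem:crit}
Let $r(y)>0$. Then $\ell_y\to-\infty$ at $0$ and at $\infty$, and the zeros of $\ell_y'$ form a non-empty compact subset of $(0,r(y)^{-2}]$. The vector $y$ is regular if and only if
\begin{equation}\label{eq:crit}
\theta^2\,\Var_{\eta_\theta}(\Phi_y)<M/2
\end{equation}
at every zero $\theta$. If the opposite strict inequality holds at some zero, then $\ell_y$ has at least two local maxima.
\end{lem}

\begin{proof}
The first claims follow from \eqref{eq:deriv}, as $\Phi_y$ is bounded and at least $Mr(y)^2/2$. Inequality \eqref{eq:crit} says that $\ell_y''(\theta)<0$. If it holds at every zero, the zeros are isolated and $\ell_y'$ crosses downwards at each, so there is only one. A zero with $\ell_y''>0$ is a strict local minimum, and $\ell_y$ has a local maximum on each side of it.
\end{proof}

By continuity and compactness, the set of regular $y$ is open.

\subsection{High Level Approach}

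This subsection is an informal guide and is not used in the proofs. Criterion \eqref{eq:crit} fails when the posterior is shared between two regions whose misfits differ by a large multiple of $\sqrt M$. The region that fits better must then have much less prior mass. Lipschitz continuity limits the logarithm of the ratio of the masses to about $H=K\log(M/K)$. Comparing $H$ with $\sqrt M$ gives the first threshold.

When $H$ is larger, $\theta\mapsto\eta_\theta(\Phi_y)$ can drop abruptly, but the drops add up to $\cO(H)$. A drop of size $\Delta$ creates extra zeros only if the noise level lies in a window of length about $\Delta/M$. This suggests that the bad noise levels have measure $\cO(H/M)$. The difficulty is that the drops move when the noise level changes, and might follow it. We exclude this by showing that \eqref{eq:ell} makes the range of $\cG$ too thin to correlate strongly with the noise.

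\section{Theoretical Results}\label{sec:theory}

Only two properties of the forward map are used. Here $B\ge1$ is a constant.

\begin{itemize}
\item[(\textbf{A1})] For all $u,v\in\sX$, $\|\cG(u)-\cG(v)\|\le B\sqrt M\,\|u-v\|_\infty$.
\item[(\textbf{A2})] There are functions $c_j:\sX\to[-1,1]$ and vectors $\psi_j\in\bbR^M$, $j\in\mathbb N$, such that $\cG(u)=\sum_jc_j(u)\psi_j$ and $\sum_j\|\psi_j\|\le B\sqrt M$.
\end{itemize}

\begin{prop}\label{prop:verify}
The problem of Section \ref{sec:example}, and each of its Galerkin discretizations, satisfies (A1-2) with
$$
B=\max\Big\{1,\ \frac{\bar\sigma+u_*}{u_*^2}\,\|f\|_{V^*}\max_m\|g_m\|_{V^*}\Big\}.
$$
In Section \ref{sec:setup}, $B$ is at most an absolute constant $B_0$.
\end{prop}

\begin{proof}
Let $A_0,A_k:V\to V^*$ be the operators with coefficients $\bar u$ and $\sigma_k\phi_k$, and let $A(u)=A_0+\sum_ku_kA_k$. Then $\|A_0^{-1}\|\le(\bar\sigma+u_*)^{-1}$, $\|A_k\|\le\sigma_k$ and $\|A(u)^{-1}\|\le u_*^{-1}$. The identity $A(u)^{-1}-A(v)^{-1}=A(u)^{-1}(A(v)-A(u))A(v)^{-1}$ gives (A1). In the Neumann series
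$$
p(\cdot\,;u)=\sum_{i\ge0}\ \sum_{k_1,\dots,k_i}(-1)^iu_{k_1}\cdots u_{k_i}\;A_0^{-1}A_{k_1}\cdots A_0^{-1}A_{k_i}A_0^{-1}f,
$$
the norms of the vectors sum to at most $\|f\|_{V^*}\sum_i\bar\sigma^i(\bar\sigma+u_*)^{-i-1}=\|f\|_{V^*}/u_*$. Applying $(g_m)_{m\le M}$ gives (A2). The argument is the same on a closed subspace of $V$.
\end{proof}

We start with arbitrary data. Write $\log_+=\max\{\log,0\}$.

\begin{theorem}\label{thm:worst}
(i) Assume (A1). If $r(y)>0$ and
\begin{equation}\label{eq:cond}
K\Big(4+\log_+\frac{BM}{r(y)K}\Big)+3\le\sqrt{2M},
\end{equation}
then $y$ is regular. In particular, for fixed $B$ and $r_0,\epsilon>0$ and all large $M$, every $y$ with $r(y)\ge r_0$ is regular when $K\le(1-\epsilon)\sqrt{8M}/\log M$.

(ii) Let $\epsilon>0$. For all large $M$ and $K\ge(1+\epsilon)\sqrt{8M}/\log M$, there is an instance of Section \ref{sec:example} with $d=1$ and $B\le B_0$, and there is a $y$ with $1\le r(y)\le2$, such that $\ell_y$ has at least two local maxima.
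\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix \ref{app:lower}. For (i), note that \eqref{eq:cond} implies $K\le M$. Write $r=r(y)$, let $u^0$ minimize $\Phi_y$ and put $\delta=\min\{1,rK/(BM)\}$. The cube $(1-\delta)u^0+\delta\sX$ lies in $\sX$ and has prior mass $\delta^K$. On it $\|\cG(u)-y\|\le\sqrt M\,r(1+2K/M)$, by (A1).

Let $\theta$ be a zero of $\ell_y'$, so that $\theta\le r^{-2}$. On the cube,
$$
X:=\theta\big(\Phi_y-\Phi_y(u^0)\big)\le\tfrac M2\big((1+2K/M)^2-1\big)\le4K .
$$
Hence $\mu(e^{-X})\ge e^{-H}$ with $H=4K+K\log(1/\delta)$. By Lemma \ref{lem:ent} and \eqref{eq:cond},
$$
\theta^2\Var_{\eta_\theta}(\Phi_y)\le H^2/4+H+2<(H+3)^2/4\le M/2,
$$
and Lemma \ref{lem:crit} applies. Finally, the left side of \eqref{eq:cond} increases with $K$ and does not increase with $r$. At $r=r_0$ and $K=(1-\epsilon)\sqrt{8M}/\log M$ it equals $(1-\epsilon+o(1))\sqrt{2M}$.
\end{proof}

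In terms of $K$, this threshold is $M\sim\frac12K^2\log^2K$. Gaussian noise lowers it from quadratic to linear. From now on $\xi\sim N(0,\boldsymbol I_M)$, and $s$ denotes the true standard deviation of the noise.

\begin{theorem}\label{thm:generic}
Let $I\subset(0,\infty)$ be a compact interval of positive length.

(i) Assume (A1-2) and $K\le M$. There is a $C<\infty$, depending only on $B$ and $I$, such that for every $y_0\in\bbR^M$ with $\|y_0\|\le B\sqrt M$,
\begin{equation}\label{eq:generic}
\int_I\bbP(y_0+s\xi\text{ is not regular})\,ds\le C\Big(\frac KM\log\frac{eM}K+M^{-1/12}\Big).
\end{equation}

(ii) There is a $c>0$, depending only on $I$, with the following property. For large $M$ and $M^{3/4}\le K\le cM$, one can choose $\beta$ in Section \ref{sec:setup}, a point $u^\dagger\in\sX$ and an interval $I'\subset I$ with $|I'|\ge c\frac KM\log\frac MK$ such that, with probability tending to one as $M\to\infty$, the function $\ell_y$ has at least two local maxima for all $y=\cG(u^\dagger)+s\xi$, $s\in I'$.
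\end{theorem}

\begin{proof}
See Appendix \ref{app:generic} for (i) and Appendix \ref{app:lower} for (ii).
\end{proof}

By (A2), $y_0=\cG(u^\dagger)$ is allowed in (i) for every $u^\dagger\in\sX$. So for fixed $B\ge B_0$ and $M^{11/12}\le K\le cM$, the worst case of the integral in \eqref{eq:generic} has exact order $\frac KM\log\frac MK$. Since unknowns with $\sigma_k=0$ can always be added, the worst case tends to zero if and only if $K=o(M)$. Part (ii) also shows that the average over $s$ cannot be removed.

When the truth is drawn from the prior, neither the average nor a restriction on $K$ is needed.

\begin{theorem}\label{thm:bayes}
Assume (A2), and let $\mu$ be any probability measure on $\sX$. Let $y=\cG(u^\dagger)+s\xi$, where $s>0$ and $u^\dagger\sim\mu$ is independent of $\xi$. There are $c,C>0$, depending only on $B$ and $s$, such that for $1\le t\le cM^{1/3}$, with probability at least $1-Ce^{-t}$, $y$ is regular and
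$$
\Big|\frac1{\hat\theta}-\frac{\|s\xi\|^2}M\Big|\le C\sqrt t\,M^{-2/3}.
$$
\end{theorem}

\begin{proof}
See Appendix \ref{app:bayes}.
\end{proof}

It follows that $\sqrt{M/2}\,(s^2\hat\theta-1)$ converges in law to $N(0,1)$, however fast $K$ grows. Thus $\hat\theta$ is asymptotically as accurate as the maximum likelihood estimator based on the noise itself.

\begin{rem}
The lower bounds concern the worst case under \eqref{eq:ell}, and a particular basis may do better. The functions $\phi_k$ of Section \ref{sec:setup} coincide, but the two maxima survive small perturbations, so they may be taken linearly independent. We do not claim that the exponent $1/12$ is optimal. We also leave open the threshold when the truth and the noise level are both fixed in the worst way; the theorems place it between $K\asymp\sqrt M/\log M$ and $K\asymp M^{3/4}$.
\end{rem}

\section{Applications}\label{sec:app}

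\subsection{Toy example}

The quadratic threshold of Theorem \ref{thm:worst} is caused by nonlinearity. Suppose that $\cG(u)=Gu$, as in the toy example of \cite{jll} without its hyperprior. Following the change of variables used for grouped data in \cite{burridge}, put $\theta=t^2$ and $v=tu$. Then
$$
\exp\ell_y(t^2)=2^{-K}t^{M-K}\int_{\bbR^K}\mathbb I\{\|v\|_\infty\le t\}\,e^{-\|Gv-ty\|^2/2}\,dv .
$$
The integrand is log-concave in $(v,t)$, and marginals of log-concave functions are log-concave \cite{prekopa}. So $t\mapsto\ell_y(t^2)$ is concave if $M\ge K$. It is also analytic, and tends to $-\infty$ at both ends if $r(y)>0$. Hence $M\ge K$ gives a unique zero for all such data.

\subsection{Stochastic gradient method}

Let $y$ be regular. Put $\hat\zeta=\log\hat\theta$ and $h(\zeta)=e^\zeta\ell_y'(e^\zeta)$, and let $\Pi$ be the projection onto a compact interval containing $\hat\zeta$. Consider $\zeta_{k+1}=\Pi(\zeta_k+\alpha_k\hat h_k)$, with $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Suppose that, given the past, $\hat h_k$ has mean $h(\zeta_k)$ and a uniformly bounded second moment. As $h(\zeta)$ has the sign of $\hat\zeta-\zeta$,
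$$
\bbE\big[(\zeta_{k+1}-\hat\zeta)^2\mid\text{past}\big]\le(\zeta_k-\hat\zeta)^2-2\alpha_k|\zeta_k-\hat\zeta|\,|h(\zeta_k)|+C\alpha_k^2 .
$$
By the usual supermartingale argument \cite{robbins}, almost surely $|\zeta_k-\hat\zeta|$ converges and the subtracted terms are summable. This forces $\zeta_k\to\hat\zeta$. In each of the three regimes above, the projected algorithm therefore finds the global maximizer from any starting point in the interval.

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the quantities named in the theorem being proved, and never on $K$ or $M$. We may assume that $M$ is large.

\subsection{Technical Results}

\begin{lem}\label{lem:ent}
Let $X\ge0$ be bounded, $\mu(e^{-X})\ge e^{-H}$ and $\eta\propto e^{-X}\mu$. Then $\eta(X)\le H$ and $\Var_\eta(X)\le H^2/4+H+2$.
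\end{lem}

\begin{proof}
We have $\eta(e^X)\le e^H$. Jensen's inequality gives the first claim, and Markov's gives $\eta(X>t)\le e^{H-t}$. For the second claim, integrate
$(X-H/2)^2\le H^2/4+\int_H^\infty(2t-H)\,\mathbb I\{X>t\}\,dt$.
\end{proof}

\begin{lem}\label{lem:convex}
Let $F$ and $\tilde F$ be differentiable convex functions.
\begin{enumerate}
\item[(a)] If $F(0)=0$ and $F(\pm t_0)\le A$, then $|F|\le A$ on $[-t_0,t_0]$ and $|F'|\le4A/t_0$ on $[-t_0/2,t_0/2]$.
\item[(b)] If $t'<t$ and $|F-\tilde F|\le A$ on $[t',t]$, then $-F'(t)\le-\tilde F'(t')+2A/(t-t')$.
\item[(c)] If $F(\theta)=\log\mu(e^{-\theta X})$ with $X$ bounded, then
$$F(\theta+\tau)+F(\theta-\tau)-2F(\theta)\ge\log\big(1+\tau^2F''(\theta)\big).$$
\end{enumerate}
\end{lem}

\begin{proof}
In (a), convexity gives $F\le A$ and $F(t)\ge-F(-t)$. The bound on $F'$, and (b), follow by comparing derivatives with slopes of chords. The left side of (c) equals $\log\bbE\cosh(\tau(X_1-X_2))$, where $X_1,X_2$ are independent copies of $X$ under the law proportional to $e^{-\theta X}\mu$. Now use $\cosh x\ge1+x^2/2$.
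\end{proof}

\begin{lem}\label{lem:sub}
Assume (A2), and put $n=\lceil M^{2/3}\rceil+1$ and $\rho=BM^{1/6}$. Any given vector lies in a subspace $\mathsf S\subset\bbR^M$ of dimension $n$ such that $\mathrm{dist}(\cG(u),\mathsf S)\le\rho$ for all $u$.
\end{lem}

\begin{proof}
The matrix $\Sigma=\sum_{\psi_j\ne0}\psi_j\psi_j^\intercal/\|\psi_j\|$ has trace at most $B\sqrt M$. Let $\mathsf S$ contain the given vector and the leading $n-1$ eigenvectors of $\Sigma$. For a unit vector $v\perp\mathsf S$, Cauchy--Schwarz gives
$$
\langle\cG(u),v\rangle^2\le\Big(\sum_j|\langle\psi_j,v\rangle|\Big)^2\le B\sqrt M\;v^\intercal\Sigma v\le B^2M/n\le\rho^2 .\qedhere
$$
\end{proof}

We write $x_\parallel$ and $x_\perp$ for the components of $x\in\bbR^M$ in $\mathsf S$ and $\mathsf S^\perp$.

\subsection{Proof of Theorem \ref{thm:generic}(i)}\label{app:generic}

Take $\mathsf S\ni y_0$ from Lemma \ref{lem:sub}, write $I=[s_-,s_+]$, and put
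$$
H=K\log(eM/K),\qquad\kappa=M^{-5/12},\qquad\tau=M^{-1/2}.
$$
Let $x=x(u)=\cG(u)-y_0$, so that $\|x\|\le2B\sqrt M$ and $\|x_\perp\|\le\rho$.

\medskip\noindent\emph{Step 1: rounding the noise level inside $\mathsf S$.}
Let $s_i=s_-+i\kappa$ and $I_i=[s_i,s_{i+1})\cap I$, for those $i\ge0$ with $s_i\in I$. For $s\in I_i$ define
$$y(s)=y_0+s_i\xi_\parallel+s\xi_\perp .$$
The relative entropy between the laws of $y(s)$ and $y_0+s\xi$ is at most $Cn\kappa^2$. By Pinsker's inequality their total variation distance is at most $CM^{-1/12}$. It therefore suffices to bound $\bbE|\mathcal B|$, where
$\mathcal B=\{s\in I:y(s)\text{ is not regular}\}$.

For $s\in I_i$ we have $\Phi_{y(s)}=q(s)+\Psi_s$, where
$$
q(s)=\tfrac12\big(s_i^2\|\xi_\parallel\|^2+s^2\|\xi_\perp\|^2\big),\qquad
\Psi_s=\tfrac12\|x\|^2-s_i\langle\xi_\parallel,x\rangle-s\langle\xi_\perp,x\rangle .
$$
The function $F_s(\theta)=\log\mu(e^{-\theta\Psi_s})$ is convex, so $e_s=-F_s'$ is non-increasing. Moreover
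\begin{equation}\label{eq:score}
\ell_{y(s)}'(\theta)=\frac M{2\theta}-q(s)-e_s(\theta).
\end{equation}
We abbreviate $F_{s_i}$ and $e_{s_i}$ to $F_i$ and $e_i$. Note that $\Psi_{s_i}=\frac12\|x\|^2-s_i\langle\xi,x\rangle$ and $q(s_i)=\frac12s_i^2\|\xi\|^2$.

\medskip\noindent\emph{Step 2: three likely events.}
First, with probability at least $1-C/M$,
\begin{equation}\label{eq:ev1}
M/2\le\|\xi_\perp\|^2\le\|\xi\|^2\le2M .
\end{equation}
Since $\|\cG(u)-y(s)\|\ge s\|\xi_\perp\|-\rho$, this implies $cM\le\Phi_{y(s)}\le CM$. Hence $r(y(s))>0$, and all zeros of \eqref{eq:score} lie in $[2\theta_-,\theta_+/2]$ for constants $\theta_\pm>0$. Let $J=[\theta_-,\theta_+]$.

Second, let $W=\sup_u|\langle\xi,x(u)\rangle|$. By (A2), $W\le|\langle\xi,y_0\rangle|+\sum_j|\langle\xi,\psi_j\rangle|$, so $\bbE W\le2B\sqrt M$. Thus, for a small constant $c_0$ fixed in Step 4, with probability at least $1-CM^{-1/12}$,
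\begin{equation}\label{eq:ev2}
W\le c_0\kappa M .
\end{equation}

Third, we claim that with probability at least $1-C/M$,
\begin{equation}\label{eq:ev3}
|F_s(\theta)-F_i(\theta)|\le CM^{-1/12}\qquad\text{for all }i,\ s\in I_i,\ \theta\in J.
\end{equation}
Let $\nu_{i,\theta}$ be the probability proportional to $\exp(-\theta(\frac12\|x\|^2-s_i\langle\xi_\parallel,x\rangle))\mu$, and put $L_{i,\theta}(t)=\log\nu_{i,\theta}(e^{t\langle\xi_\perp,x\rangle})$. Then
$$F_s(\theta)-F_i(\theta)=L_{i,\theta}(\theta s)-L_{i,\theta}(\theta s_i).$$
Let $t_0=2\theta_+s_+$. As $\nu_{i,\theta}$ is independent of $\xi_\perp$, we have $\bbE\exp L_{i,\theta}(\pm t_0)\le e^{t_0^2\rho^2/2}$. So $L_{i,\theta}(\pm t_0)\le C\rho^2$ except with probability $2e^{-\rho^2}$. Take a union bound over $i$ and over a grid in $J$ of mesh $1/M$. Under \eqref{eq:ev1}, $L_{i,\theta}(\pm t_0)$ is $CM$-Lipschitz in $\theta$, so the bound extends to all of $J$. Lemma \ref{lem:convex}(a) now gives $|F_s-F_i|\le C\kappa\rho^2$ on $J$, which is \eqref{eq:ev3}.

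For the rest of the proof, fix $\xi$ satisfying \eqref{eq:ev1}--\eqref{eq:ev3}.

\medskip\noindent\emph{Step 3: a bad noise level forces a drop of $e_i$.}
Let $s\in\mathcal B\cap I_i$. By Lemma \ref{lem:crit}, \eqref{eq:score} has a zero $\theta$ with $F_s''(\theta)\ge cM$. Consider the slopes
$$
m_-=\frac{F_s(\theta)-F_s(\theta+\tau)}\tau\ \le\ e_s(\theta)\ \le\ m_+=\frac{F_s(\theta-\tau)-F_s(\theta)}\tau .
$$
By Lemma \ref{lem:convex}(c), $m_+-m_-\ge c_1\sqrt M$ for a constant $c_1>0$. By \eqref{eq:ev3} and the convexity of $F_i$,
$$e_i(\theta+\tau)\le m_-+o(\sqrt M),\qquad e_i(\theta-\tau)\ge m_+-o(\sqrt M).$$
Choose a subinterval of $[m_-,m_+]$ of length $c_1\sqrt M$ that contains $e_s(\theta)$. Every value in its middle half equals $e_i(t)$ for some $t\in[\theta-\tau,\theta+\tau]$. For such $t$, both $|e_i(t)-e_s(\theta)|$ and $|M/t-M/\theta|$ are at most $C\sqrt M$. Since \eqref{eq:score} vanishes at $\theta$, we obtain
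$$
\int_J\mathbb I\Big\{\Big|\frac M{2t}-q(s)-e_i(t)\Big|\le C\sqrt M\Big\}\,|e_i'(t)|\,dt\ \ge\ \frac{c_1\sqrt M}2 .
$$

Integrate this over $s\in\mathcal B\cap I_i$. On $I_i$ we have $cM\le q'\le CM$. So for fixed $t$, the set of $s\in I_i$ on which the indicator equals one has measure at most $C/\sqrt M$. For a suitable constant $C_1$, that set is empty unless $t$ belongs to
$$
T_i=\Big\{t\in J:\Big|\frac M{2t}-q(s_i)-e_i(t)\Big|\le C_1\kappa M\Big\}.
$$
As $e_i$ is monotone, $\int_{T_i}|e_i'|=|e_i(T_i)|$. Therefore
\begin{equation}\label{eq:count}
|\mathcal B|\le\frac CM\sum_i|e_i(T_i)| .
\end{equation}

\medskip\noindent\emph{Step 4: summing the drops over $i$.}
We first bound the range of the functions $e_i$. Let $m=\min_u\frac12\|x\|^2$. By (A1), $\frac12\|x\|^2\le m+CK$ on a cube of prior mass $(K/M)^K$. Lemma \ref{lem:ent}, with $X=t(\Psi_{s_i}-m+s_+W)\ge0$, gives
\begin{equation}\label{eq:range}
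|e_i(t)-m|\le C(H+W)\qquad\text{for all $i$ and }t\in J .
\end{equation}

Next we show that, on the sets $T_i$, the $e_i$ behave almost like a single monotone function. Let $t\in T_i$ and $t'\in T_j$. Since $|q(s_i)-q(s_j)|\ge cM|s_i-s_j|$, the definition of these sets gives
\begin{equation}\label{eq:si}
|s_i-s_j|\le C\Big(|t-t'|+\kappa+\frac{|e_i(t)-e_j(t')|}M\Big).
\end{equation}
Also $|F_i-F_j|\le\theta_+W|s_i-s_j|$ on $J$. If $t\ge t'+\kappa$, then Lemma \ref{lem:convex}(b) and \eqref{eq:si} yield
$$
e_i(t)-e_j(t')\le\frac{2\theta_+W|s_i-s_j|}{t-t'}\le C_2W+\frac{C_2W}{\kappa M}\,|e_i(t)-e_j(t')| .
$$
The constant $C_2$ does not depend on $c_0$. Taking $c_0=1/(2C_2)$ in \eqref{eq:ev2}, we find
\begin{equation}\label{eq:mono}
e_i(t)\le e_j(t')+2C_2W\qquad\text{whenever }t\in T_i,\ t'\in T_j,\ t\ge t'+\kappa .
\end{equation}

Cut $J$ from left to right into $\cO(1/\kappa)$ intervals $J_k$ of length $\kappa$, the last possibly shorter. Let $\underline e_k$ and $\overline e_k$ be the infimum and supremum of $\bigcup_ie_i(T_i\cap J_k)$, and discard those $k$ for which this set is empty. By \eqref{eq:mono}, $\overline e_{k'}\le\underline e_k+2C_2W$ if $k'\ge k+2$. Telescoping over even and odd $k$ separately, and using \eqref{eq:range} for the end terms, gives
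$$
\sum_k(\overline e_k-\underline e_k)\le C(H+W/\kappa).
$$
The $s_i$ are $\kappa$-separated. So by \eqref{eq:si}, for fixed $k$ a number lies in $e_i(T_i\cap J_k)$ for at most $C$ values of $i$. It follows that
$$
\sum_i|e_i(T_i)|\le\sum_k\sum_i|e_i(T_i\cap J_k)|\le C(H+W/\kappa).
$$
By \eqref{eq:count}, $|\mathcal B|\le C(H/M+W/(\kappa M))$ on the events of Step 2, and $|\mathcal B|\le|I|$ always. Since $\bbE W/(\kappa M)\le2BM^{-1/12}$, taking expectations proves \eqref{eq:generic}. \qed

\subsection{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

After rescaling we may take $s=1$. Let $1\le t\le c_2M^{1/3}$, where $c_2\le1$ is a small constant. With $\mathsf S$ from Lemma \ref{lem:sub}, put
$$
q=\tfrac12(\|y_\perp\|^2+n),\qquad R=\Phi_y-q,\qquad L(\lambda)=\log\eta_1(e^{-\lambda R}).
$$
Writing $x=\cG(u^\dagger)$, we have
$$
R(u^\dagger)=\tfrac12(\|\xi_\parallel\|^2-n)-\langle\xi_\perp,x_\perp\rangle-\tfrac12\|x_\perp\|^2 .
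$$
The conditional law of $u^\dagger$ given $y$ is $\eta_1$, and $\rho^2\le B^2\sqrt n$. So for $|\lambda|\le\frac12$,
\begin{equation}\label{eq:mgf}
\bbE e^{L(\lambda)}=\bbE e^{-\lambda R(u^\dagger)}\le e^{(n\lambda^2+\rho^2\lambda^2+\rho^2|\lambda|)/2}\le Ce^{Cn\lambda^2}.
\end{equation}

We claim that with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:four}
\big|\|\xi\|^2-M\big|\le n,\quad|R(u^\dagger)|\le C\sqrt{nt},\quad L(\pm\tfrac12)\le Cn,\quad\mu(e^{-R})\ge e^{-M/20}.
\end{equation}
The first bound fails with probability at most $2e^{-cn^2/M}$. The next two follow from \eqref{eq:mgf} and Markov's inequality. For the last, note that $y$ has density $(2\pi)^{-M/2}e^{-q}\mu(e^{-R})$, and that the first bound implies $\|y\|\le(B+2)\sqrt M$. Integrating the density shows that the first bound holds and the last fails with probability at most $e^{-M/20}(C\sqrt M)^n\le e^{-cM}$.

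Assume \eqref{eq:four}. We locate the zeros of $\ell_y'$. From $q=\frac12\|\xi\|^2-R(u^\dagger)$ we get $|q-M/2|\le Cn$. From $\Phi_y\ge\frac12\|y_\perp\|^2-\rho\|y_\perp\|$ and $\rho\sqrt M\le Bn$ we get $R\ge-Cn$. Thus $r(y)>0$, and every zero is at most $5/4$. If $\theta\le1$ is a zero, apply Lemma \ref{lem:ent} to $X=\theta(\Phi_y-\min\Phi_y)$, for which $\mu(e^{-X})\ge e^{-M/20-Cn}$. As $\min\Phi_y\le\frac12\|\xi\|^2$, this gives
$$
\frac M2=\theta\eta_\theta(\Phi_y)\le\theta\,\frac{M+n}2+\frac M{20}+Cn,
$$
so $\theta\ge3/4$. Every zero thus has the form $1+\lambda$ with $|\lambda|\le\frac14$, and satisfies
$$\frac M{2(1+\lambda)}=q-L'(\lambda).$$
Lemma \ref{lem:convex}(a) gives $|L'(\lambda)|\le Cn$. Hence $|\lambda|\le Cn/M\le C_3n^{-1/2}$ for a constant $C_3$.

Put $\lambda_0=C_3\sqrt{t/n}$, which is at most $\frac14$ for large $M$. By \eqref{eq:mgf}, $L(\pm2\lambda_0)\le Ct$ except with probability $Ce^{-t}$. In that case $|L|\le Ct$ on $[-2\lambda_0,2\lambda_0]$. At every zero $\theta=1+\lambda$ we then have
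$$
\eta_\theta(e^{\lambda_0|R|})\le e^{L(\lambda-\lambda_0)-L(\lambda)}+e^{L(\lambda+\lambda_0)-L(\lambda)}\le2e^{Ct}.
$$
Integrating the resulting tail bound gives $\eta_\theta(R^2)\le Ct^2/\lambda_0^2\le Cnt$. For $c_2$ small this implies \eqref{eq:crit}, so $y$ is regular. Finally
$$
\Big|\frac M{2\hat\theta}-\frac{\|\xi\|^2}2\Big|=|\eta_{\hat\theta}(R)-R(u^\dagger)|\le C\sqrt{nt},
$$
and division by $M/2$ completes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:worst}(ii) and \ref{thm:generic}(ii)}\label{app:lower}

We use the family of Section \ref{sec:setup}. For $z\in\{0,1\}$ put
$$
\chi=z\Gamma+\tfrac12\Gamma^2,\qquad\Delta=M(z\beta+\tfrac12\beta^2),\qquad H=\tfrac{1+z}2K\log(M/K).
$$
Let $\sX_0=\{w\le\frac12\}$, $\sX_1=\{w>\frac12\}$ and $\Lambda_i(\theta)=\log\mu(\mathbb I_{\sX_i}e^{-\theta M\chi})$.

\begin{lem}\label{lem:wells}
Fix $\theta_0>0$. There is a $c>0$ such that, if $\log M\le K\le cM$, some $\beta\in[0,1/240]$ satisfies
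$$\Lambda_0(\theta_0)=\Lambda_1(\theta_0),\qquad\theta_0\Delta=H+\cO(K).$$
Moreover $\Lambda_0'=-\Delta+\cO(K)$ and $\Lambda_1'=\cO(K)$ on $[\theta_0/2,2\theta_0]$. The constants depend only on $\theta_0$.
\end{lem}

\begin{proof}
Let $K\le M/16$ and $\theta\in[\theta_0/4,4\theta_0]$. All bounds below are uniform in $\beta$.

By \eqref{eq:wells}, $0\le M\chi-\Delta\le CMw^2$ on $\sX_0$. Under $\mu$, the variable $w$ has a symmetric log-concave density on $[-1,1]$, so $\mu(|w|\le M^{-1/2})\ge M^{-1/2}$. Hence $\Lambda_0(\theta)=-\theta\Delta+\cO(\log M)$.

Put $\delta=e^{-H/K}\le\frac14$ and $v=(1-w)/\delta$. By \eqref{eq:wells}, on $\sX_1$ the function $M\chi$ is comparable to $Kv$ if $z=1$, and to $Kv^2$ if $z=0$. In both cases $M\chi\ge cK(v-1)$ on $\sX_1$, and $M\chi\le CK$ on the cube $[1-\delta,1]^K$. As $Kv=\sum_k(1-u_k)/\delta$, we get
$$
(\delta/2)^Ke^{-CK}\le e^{\Lambda_1(\theta)}\le e^{c\theta K}\Big(\frac\delta{2c\theta}\Big)^K .
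$$
That is, $\Lambda_1(\theta)=-H+\cO(K)$.

The convex functions $\Lambda_0+\theta\Delta$ and $\Lambda_1+H$ are thus $\cO(K)$ on $[\theta_0/4,4\theta_0]$. So their derivatives are $\cO(K)$ on $[\theta_0/2,2\theta_0]$. If $K/M$ is small, then $H/K$ is large and $H/M$ is small. Hence $\Lambda_0(\theta_0)-\Lambda_1(\theta_0)=H-\theta_0\Delta+\cO(K)$ is positive at $\beta=0$ and negative at $\beta=1/240$. By continuity it vanishes in between.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}(ii)]
It suffices to treat $K=\lceil(1+\epsilon)\sqrt{8M}/\log M\rceil$, as further unknowns can be given $\sigma_k=0$. Take $z=1$, $\theta_0=\frac14$ and $\beta$ from Lemma \ref{lem:wells}. For $y=-\mathbf 1+y'$ with $y'\perp\mathbf 1$,
$$
\Phi_y=\tfrac M2(1+\Gamma)^2+\tfrac12\|y'\|^2=M\chi+\tfrac M2+\tfrac12\|y'\|^2 .
$$
The posterior does not depend on $y'$. Since $\frac M2(1+\Gamma)^2\le2M=M/(2\theta_0)$, we can choose $y'$ so that $\ell_y'(\theta_0)=0$. Then $r(y)\ge1$, and $r(y)\le2$ by Lemma \ref{lem:crit}.

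The measure $\eta_{\theta_0}$ gives mass $\frac12$ to each $\sX_i$, and the conditional mean of $M\chi$ on $\sX_i$ is $-\Lambda_i'(\theta_0)$. Therefore
$$
\theta_0^2\Var_{\eta_{\theta_0}}(\Phi_y)\ge\frac{\theta_0^2}4\big(\Lambda_0'(\theta_0)-\Lambda_1'(\theta_0)\big)^2=\frac{(H+\cO(K))^2}4=(1+\epsilon+o(1))^2\,\frac M2 .
$$
Lemma \ref{lem:crit} gives two local maxima.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}(ii)]
Let $s_0$ be the midpoint of $I$. Take $z=0$, $\theta_0=s_0^{-2}$ and $\beta$ from Lemma \ref{lem:wells}. For $K/M$ small enough, $\Delta$ is comparable to $H$, $K/\Delta$ is small and $\Delta/M$ is small. Then
$$I'=\{s>0:\ \Delta/2\le M(s_0^2-s^2)\le3\Delta/2\}$$
is an interval contained in $I$, with $|I'|\ge cH/M$.

Let $u^\dagger=(1,\dots,1)$, so that $y=s\xi$ and $\Phi_y=M\chi+\frac12s^2\|\xi\|^2-s\Gamma\langle\xi,\mathbf 1\rangle$. With probability tending to one, $\|\xi\|^2-M$ and $\langle\xi,\mathbf 1\rangle$ are at most $\sqrt M\log M$ in absolute value. In that case, uniformly in $s\in I'$ and $\theta\in[\theta_0/2,2\theta_0]$,
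$$
\ell_y(\theta)=\tfrac M2(\log\theta-s^2\theta)+\log\big(e^{\Lambda_0(\theta)}+e^{\Lambda_1(\theta)}\big)+\cO(\sqrt M\log M).
$$
The first term has derivative in $[\Delta/4,3\Delta/4]$ at $\theta_0$, and second derivative at least $-CM$. Bound the second term below by $\Lambda_1$ to the right of $\theta_0$, and by $\Lambda_0$ to the left. For $0<h\le\theta_0/2$, Lemma \ref{lem:wells} then gives
$$
\ell_y(\theta_0\pm h)-\ell_y(\theta_0)\ge h(\Delta/4-CK)-CMh^2-C\sqrt M\log M .
$$
With $h$ a small multiple of $\Delta/M$, the right side is at least $cH^2/M-C\sqrt M\log M$. This is positive for large $M$, because $M^{3/4}\le K\le M/e$ implies $H\ge\frac18M^{3/4}\log M$. Almost surely $r(y)>0$, so $\ell_y$ tends to $-\infty$ at both ends. It therefore has a local maximum on each side of $\theta_0$.
\end{proof}

\end{document}
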